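# The Critical Regularization for Policy Gradient in Entropy Regularized MDPs with Mean-Field Neural Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider policy gradient for discounted, entropy regularized Markov decision processes (MDPs) with Polish state and action spaces and bounded rewards. The policy is the softmax of a mean-field network with bounded smooth features, and the parameter law is penalized by $\sigma^2/2$ times its entropy relative to a prior. Exponential convergence was known when $\sigma$ is large compared with derivative bounds on the network. We determine how large $\sigma$ must be.

Every MDP and feature map has a threshold $\sigma_c$, given by a variational formula. If $\sigma>\sigma_c$, the flow converges exponentially to the unique maximizer of the regularized objective, for every smooth prior that is strongly log-concave up to a bounded perturbation. If $0<\sigma<\sigma_c$, this fails for some prior in that class. Over models with effective reward range $R$, feature oscillation $B$ and a fixed bound on the logits' oscillation, the worst-case value of $\sigma_c^2$ is asymptotic to $RB^2/(\sqrt{32\pi e}\,(1-\gamma)^2)$ as the discount factor $\gamma$ tends to $1$. This constant cannot be lowered even for a Gaussian prior.

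For $\sigma>\sigma_c$ we also treat noisy REINFORCE with $N$ neurons, a small step size $\eta$, one trajectory per step and i.i.d. initialization of finite relative entropy. After $k$ steps, its mean-square error relative to the regularized maximizer is $O(e^{-ck\eta}+\eta+1/N)$.

## 1. Introduction

### 1.1. Overview

The value of a softmax policy is not concave in its logits. Lifting a one-hidden-layer network to a probability measure $\nu$ on its parameters therefore does not make policy optimization a concave problem. Leahy et al. (2022) studied the Wasserstein gradient flow of
$$
J(\nu)=V_\tau^{\pi_\nu}(\rho)-\frac{\sigma^2}{2}\mathrm{KL}(\nu|e^{-U}).
$$
Their Theorem 2.12 gives a unique stationary solution, and exponential convergence to it, provided that
$$
\frac{\sigma^2}{2}\kappa>C_2+L. \tag{1}
$$
Here $U$ is $\kappa$-strongly convex. The constants $C_2$ and $L$ are Lipschitz constants of the Lions derivative of the value, in the parameter and in the measure respectively. The authors ask whether a non-local Łojasiewicz inequality could weaken (1), and whether the analysis extends to a learning algorithm such as REINFORCE.

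We answer both questions, and we identify the least regularization that works for all priors. It does not depend on derivatives of the features with respect to the parameter, or on $\kappa$. For example, replacing the features $f(\theta)$ by $f(c\theta)$ multiplies the best constants $C_2$ and $L$ by $c^2$ and leaves our threshold unchanged. We assume neither realizability nor any mixing or coverage property.

### 1.2. Literature Review

Rates for tabular softmax policy gradient are due to Agarwal et al. (2021) and Mei et al. (2020). Agazzi & Lu (2021) showed, for expressive mean-field networks, that a limit of the noiseless flow with full support is optimal. Chen et al. (2026) prove linear convergence for log-linear policies under realizability. Yamamoto et al. (2024) study a mean-field actor-critic scheme under expressivity assumptions, and Zhu et al. (2026) study a Wasserstein flow on actions.

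For general features, the closest results are (1) and the work of Lascu & Majka (2025). The latter concerns the best response flow and requires
$$
\frac{\sigma^2}{2}>2C_F+e(e+1)L_F\int|\theta|e^{-U}d\theta,
$$
where $C_F$ and $L_F$ are a bound and a Lipschitz constant for the flat derivative. Both conditions are only sufficient, and both deteriorate as the features become steeper.

Our method draws on the theory of mean-field Langevin dynamics for convex energies (Hu et al., 2021). We use the proximal Gibbs measure of Nitanda et al. (2022) and Chizat (2022), and the conditional entropy approach to particle systems of Chen et al. (2022). Stochastic gradients in the convex case are treated by Suzuki et al. (2023).

For non-convex energies, Wang & Chizat (2026) give local rates. Uniform particle log-Sobolev inequalities are studied by Monmarché (2024; 2026) and Bauerschmidt et al. (2025); see also arXiv:2612.41399. We need only a defective inequality of this type, and we prove it directly as a tool.

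Several other ideas are borrowed.

- Condition (H) below is a form of relative smoothness (Bauschke et al., 2017).
- Detecting a phase transition through a second variation is classical (Dawson, 1983).
- Yuan et al. (2022) used the martingale structure of the score to obtain smoothness of order $(1-\gamma)^{-2}$. We find the sharp leading constant in the oscillation norm.
- Our resampling argument follows the idea of Chatterjee (2007), and our auxiliary sequence is a perturbed iterate in the spirit of Mania et al. (2017).

### 1.3. Heuristic Derivation of the Threshold

Write $\mathsf V(F)$ for the value of the policy with logits $F$, and let $F_\nu=\int f\,d\nu$. If $\int h\,d\nu=0$ and $G=\int hf\,d\nu$, then
$$
\frac{d^2}{dt^2}J\big((1+th)\nu\big)\Big|_{t=0}=D^2\mathsf V(F_\nu)[G,G]-\frac{\sigma^2}{2}\int h^2d\nu .
$$
The prior is absent from this formula, yet a suitable prior makes any regular $\nu$ stationary. A guarantee for all priors should thus hold exactly when this expression is always negative.

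When $\tau=0$, the first term is a discounted sum of terms $\mathbb E[r_n(M_n^2-\langle M\rangle_n)]$, where $M$ is the score martingale. The worst reward is the indicator that $M_n^2>\langle M\rangle_n$. For long horizons this produces the Gaussian constant $\mathbb E(Z^2-1)_+=\sqrt{2/(\pi e)}$.

### 1.4. Outline of the Paper

The main results, stated in Section 2 and proved in Appendix A, are:

1. Theorem 2.4, a non-local Łojasiewicz inequality and exponential convergence under a condition weaker than (1);
2. Theorem 2.5, the exact prior-independent threshold for each MDP and feature map;
3. Theorem 2.6, the worst-case size of this threshold;
4. Theorem 2.7, convergence of finite-width, single-trajectory REINFORCE down to the same threshold.

### 1.5. Notation and Definitions

Let $\mathcal P$ be the set of probability measures on $\mathbb R^d$, and $\mathcal P_2$ the subset with finite second moment. We write
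$$
\langle\phi,\nu\rangle=\int\phi\,d\nu,\qquad \|\nu-\nu'\|=\sup_E|\nu(E)-\nu'(E)|,\qquad I(\nu|\nu')=\int\Big|\nabla\ln\frac{d\nu}{d\nu'}\Big|^2d\nu .
$$
The space $\mathbb B=B_b(S\times A)$ carries the supremum norm. We set $\operatorname{osc}=\sup-\inf$ and $\operatorname{osc}_aG=\sup_s\operatorname{osc}G(s,\cdot)$.

We use Pinsker's inequality $2\|\nu-\nu'\|^2\le \mathrm{KL}(\nu|\nu')$ and the Donsker–Varadhan (DV) inequality $\langle\phi,\nu\rangle\le \mathrm{KL}(\nu|\nu')+\ln\langle e^\phi,\nu'\rangle$. If $\nu'\propto e^{-U_0-u}$, with $U_0$ $\kappa$-strongly convex and $u$ bounded, then for $\alpha=\kappa e^{-\operatorname{osc}u}$,
$$
\frac\alpha2W_2^2(\nu,\nu')\le \mathrm{KL}(\nu|\nu')\le\frac1{2\alpha}I(\nu|\nu'). \tag{2}
$$
This combines the Bakry–Émery, Holley–Stroock and Otto–Villani theorems (Bakry et al., 2014).

## 2. Formulation and Statement of the Main Results

### 2.1. Entropy Regularized Markov Decision Processes

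Fix Polish spaces $S$ and $A$, a transition kernel $P$, an initial law $\rho$, a reward $r\in\mathbb B$, a finite nonzero measure $\mu$ on $A$, and constants $\gamma\in[0,1)$ and $\tau\ge0$. For $F\in\mathbb B$, define
$$
\ell_F=F-\ln\int_A e^{F}d\mu,\qquad \pi_F=e^{\ell_F}\mu,\qquad \mathsf V(F)=\mathbb E^{\pi_F}_\rho\sum_{n\ge0}\gamma^n(r-\tau\ell_F)(s_n,a_n).
$$
Given $G\in\mathbb B$, consider the following variables along a trajectory of $\pi_F$:
$$
\tilde r_n=(r-\tau\ell_F)(s_n,a_n),\qquad \xi_n=G(s_n,a_n)-\int G(s_n,a)\pi_F(da|s_n),
$$
$$
v_n=\operatorname{Var}_{\pi_F(\cdot|s_n)}G(s_n,\cdot),\qquad M_n=\sum_{k=0}^n\xi_k,\qquad \Delta_n=M_n^2-\sum_{k=0}^nv_k .
$$

**Lemma 2.1** (Derivatives of the value). *The map $\mathsf V$ is smooth on $\mathbb B$, and each derivative is bounded on bounded sets. Moreover,*
$$
D\mathsf V(F)[G]=\sum_{n\ge0}\gamma^n\mathbb E[\tilde r_nM_n],\qquad D^2\mathsf V(F)[G,G]=\sum_{n\ge0}\gamma^n\mathbb E[\tilde r_n\Delta_n-\tau v_n]. \tag{3}
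$$

### 2.2. Softmax Mean-Field Policy and the Regularized Objective

The following assumption holds throughout.

**Assumption 2.2.** The feature map $f(\theta,s,a)$ is measurable and $C^2$ in $\theta\in\mathbb R^d$, and $f$, $\nabla f$, $\nabla^2f$ are bounded.

**Definition 2.3.** A prior $p=e^{-U}d\theta\in\mathcal P$ is *admissible* if $U=U_0+U_1$, where $U_1\in C_b^2$, $U_0\in C^2$, and $\kappa\,\mathrm{Id}\le\nabla^2U_0\le\bar\kappa\,\mathrm{Id}$ for some $0<\kappa\le\bar\kappa$.

Fix an admissible prior and $\sigma>0$, and put $\lambda=\sigma^2/2$. The map $\theta\mapsto f(\theta)\in\mathbb B$ is bounded and Lipschitz, so $F_\nu=\int f\,d\nu$ is a Bochner integral. Let $\mathcal F=\{F_\nu:\nu\in\mathcal P\}$ and $\pi_\nu=\pi_{F_\nu}$, so that $J(\nu)=\mathsf V(F_\nu)-\lambda\mathrm{KL}(\nu|p)$. Define
$$
g_F(\theta)=D\mathsf V(F)[f(\theta)],\qquad g_\nu=g_{F_\nu},\qquad \hat\nu\propto e^{g_\nu/\lambda}p,
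$$
$$
\mathcal R(\nu',\nu)=\mathsf V(F_{\nu'})-\mathsf V(F_\nu)-\langle g_\nu,\nu'-\nu\rangle .
$$
By Lemma 2.1, $g_\nu\in C_b^2$, and the constants
$$
\Gamma=\sup_\nu\operatorname{osc}g_\nu,\qquad \Lambda=\sup\{|D^2\mathsf V(F)[G,G']|:F\in\mathcal F,\ G,G'\in\mathcal F-\mathcal F\}
$$
are finite. Every $\hat\nu$ satisfies (2) with $\alpha=\kappa\exp(-\operatorname{osc}U_1-\Gamma/\lambda)$.

The policy gradient flow is $\nu_t=\operatorname{Law}(\theta_t)$, where
$$
d\theta_t=\Phi_{\nu_t}(\theta_t)\,dt+\sigma\,dW_t,\qquad \Phi_\nu=\nabla g_\nu-\lambda\nabla U. \tag{4}
$$
The drift is Lipschitz in $\theta$ and, for $W_1$, in $\nu$. Hence (4) is well posed for $\nu_0\in\mathcal P_2$. A *stationary solution* is an initial law whose flow is constant; any $\nu$ with $\nu=\hat\nu$ is one.

We use the standard energy identity: if $J(\nu_s)>-\infty$ and $t\ge s$, then
$$
J(\nu_t)=J(\nu_s)+\lambda^2\int_s^tI(\nu_u|\hat\nu_u)\,du. \tag{5}
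$$
See Leahy et al. (2022, Theorem 2.9) for this model, and Ambrosio et al. (2008, Section 11.2) and Chizat (2022) for energies with Lipschitz Wasserstein gradient.

### 2.3. Convergence and the Critical Regularization

Our convergence results use the following condition.

**(H)** There is $q\in[0,1)$ such that $\mathcal R(\nu',\hat\nu)\le q\lambda\,\mathrm{KL}(\nu'|\hat\nu)$ for all $\nu\in\mathcal P$ and all $\nu'$ of finite entropy relative to $p$.

**Theorem 2.4** (Łojasiewicz inequality and convergence). *Assume (H), and set*
$$
\bar q=\frac{\Lambda}{2\sigma^2},\qquad K=1+\bar q+\frac{\bar q^2}{1-q},\qquad \beta=\frac{\alpha\lambda}{K}.
$$
*Then $J$ has a unique maximizer $\nu^*$, which is the only stationary solution in $\mathcal P_2$. Whenever $J(\nu)>-\infty$,*
$$
\lambda(1-q)\mathrm{KL}(\nu|\nu^*)\le J(\nu^*)-J(\nu)\le\lambda K\,\mathrm{KL}(\nu|\hat\nu)\le\frac{\lambda^2}{2\beta}I(\nu|\hat\nu). \tag{6}
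$$
*There is a constant $C$ such that, for all $\nu_0\in\mathcal P_2$ and $t\ge0$,*
$$
J(\nu^*)-J(\nu_t)\le e^{-2\beta t}\big(J(\nu^*)-J(\nu_0)\big),\qquad W_2(\nu_t,\nu^*)\le Ce^{-\beta t}W_2(\nu_0,\nu^*).
$$

Define the *critical regularization* by
$$
\sigma_c^2=2\sup\Big\{D^2\mathsf V(F_\nu)[G,G]:\ \nu\in\mathcal P,\ \langle h,\nu\rangle=0,\ \langle h^2,\nu\rangle\le1,\ G=\int hf\,d\nu\Big\}. \tag{7}
$$
It depends only on the MDP, including $\tau$, and on $f$.

**Theorem 2.5** (Exact threshold).

1. *If $\sigma>\sigma_c$, then (H) holds for every admissible prior, with $q=\sigma_c^2/\sigma^2$.*
2. *If $0<\sigma<\sigma_c$, then for some admissible prior the flow has a stationary solution that does not maximize $J$, and another that does.*
3. *If $U_1=0$ and (1) holds, where $|\nabla^2g_\nu|\le C_2$ and $|\nabla g_\nu-\nabla g_{\nu'}|\le LW_1(\nu,\nu')$, then (H) holds with $q=L/(\lambda\kappa-C_2)$.*

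By part 3, Theorem 2.4 applies in every case covered by (1). Under (1), the earlier estimate has the advantage of prefactor $1$, and its rate may be better.

The prior in part 2 need not be log-concave. The next theorem gives lower bounds for any prescribed prior. Put
$$
B=\sup_{\theta,\theta'}\operatorname{osc}_a\big(f(\theta)-f(\theta')\big),\qquad b=\sup_\theta\operatorname{osc}_af(\theta),
$$
$$
R=\sup_\nu\operatorname{osc}_{s,a}\big[r(s,a)-\tau\mathrm{KL}(\pi_\nu(\cdot|s)|\mu)\big].
$$
Then $B\le2b$ and $R\le\operatorname{osc}r+\tau b$. Let $\Theta(\gamma)$ be the supremum of $D^2\mathsf V(F)[G,G]$ over all MDPs with discount $\gamma$, $\tau=0$ and $0\le r\le1$, and over all $F,G\in\mathbb B$ with $\operatorname{osc}_aG\le1$.

**Theorem 2.6** (Worst-case threshold). *For every model,*
$$
\sigma_c^2\le\frac{B^2}{2}\Big(R\,\Theta(\gamma)+\frac{\tau b}{2(1-\gamma)^{3/2}}\Big), \tag{8}
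$$
*and*
$$
\Theta(\gamma)\le\frac1{4(1-\gamma)^2},\qquad \lim_{\gamma\uparrow1}(1-\gamma)^2\Theta(\gamma)=\frac1{\sqrt{8\pi e}}. \tag{9}
$$
*Conversely, fix any admissible prior and $R_0,B_0>0$. In each case below there is a model with $R\le R_0$ and $B\le B_0$ that has at least three stationary solutions, one of which is not a maximizer.*

1. *$\tau=0$, $\gamma\in[0,1)$, and $0<\sigma^2<\frac12R_0B_0^2\Theta(\gamma)$.*
2. *$\tau\ge0$ and $\varepsilon\in(0,1)$ are fixed, $\gamma$ is sufficiently close to $1$, and*
$$
0<\sigma^2\le(1-\varepsilon)\frac{R_0B_0^2}{\sqrt{32\pi e}\,(1-\gamma)^2}.
$$
*In case 2 the model has finitely many states, two actions, a single $\tanh$ feature, and $b\le B_0/2$.*

Thus (8) is exact in the worst case for every $\gamma$ when $\tau=0$, and asymptotically exact for every $\tau$. The proof also gives
$$
\Gamma\le\frac{B(R+2\tau b)}{4(1-\gamma)^{3/2}},\qquad \Lambda\le\frac{B^2}{4}\Big(\frac{R+2\tau b}{(1-\gamma)^2}+\frac{\tau}{1-\gamma}\Big). \tag{10}
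$$
In particular, when $\sigma^2$ is of order $(1-\gamma)^{-2}$, the factor $e^{-\Gamma/\lambda}$ in the rate tends to $1$ as $\gamma\uparrow1$.

### 2.4. Finite Width and Sampled Gradients

For $x\in(\mathbb R^d)^N$, let $\nu_x=\frac1N\sum_i\delta_{x^i}$ and $F_x=F_{\nu_x}$. Given parameters $\boldsymbol\theta_k$, let $\pi_k$ be the policy with logits $F_{\boldsymbol\theta_k}$.

Draw $T$ with $\mathbb P(T=n)=(1-\gamma)\gamma^n$, and independently run one trajectory of $\pi_k$ from $\rho$ up to time $T$. Form the REINFORCE estimator (Williams, 1992)
$$
\widehat{\nabla g}_k(\theta)=\frac{\tilde r_T}{1-\gamma}\sum_{n=0}^T\Big(\nabla f(\theta,s_n,a_n)-\int\nabla f(\theta,s_n,a)\pi_k(da|s_n)\Big).
$$
All neurons share this trajectory. With independent standard Gaussian vectors $\zeta_k^i$, update
$$
\theta^i_{k+1}=\theta^i_k+\eta\big(\widehat{\nabla g}_k(\theta_k^i)-\lambda\nabla U(\theta_k^i)\big)+\sigma\sqrt\eta\,\zeta^i_{k+1}. \tag{11}
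$$

**Theorem 2.7** (Noisy REINFORCE). *Assume (H); in particular, $\sigma>\sigma_c$ suffices. Let the $\theta_0^i$ be i.i.d. with law $\nu_0$, where $\mathrm{KL}(\nu_0|p)<\infty$. There are $c,C>0$ such that, for all $N\ge1$, $k\ge0$ and $0<\eta\le\min\{1,1/(\lambda\bar\kappa)\}$,*
$$
\mathbb E\big|V_\tau^{\pi_k}(\rho)-V_\tau^{\pi_{\nu^*}}(\rho)\big|^2+\sup_s\mathbb E\,\mathrm{KL}\big(\pi_k(\cdot|s)\,|\,\pi_{\nu^*}(\cdot|s)\big)\le C\Big(e^{-ck\eta}+\eta+\frac1N\Big).
$$

For a fixed model, error $\varepsilon$ is therefore reached with $O(1/\varepsilon)$ neurons and $O(\varepsilon^{-1}\ln(1/\varepsilon))$ trajectories.

## 3. Conclusion

The number $\sigma_c$ separates the regularization strengths for which the flow converges globally under every admissible prior from those for which it does not. Above it, convergence persists with finite width, discrete time and a single sampled trajectory per step.

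The limit $\nu^*$ maximizes the regularized objective, and its policy need not be optimal for the MDP. We do not treat $\sigma=\sigma_c$, and a particular prior may still give global convergence below $\sigma_c$. The constants in Theorem 2.7 have not been optimized.

## A. Proofs

Constants $C$ may change from line to line. They never depend on $N$, $\eta$ or time.

### A.1. Proof of Lemma 2.1

The maps $F\mapsto\ell_F$ and $F\mapsto e^{\ell_F}$ are smooth on $\mathbb B$, with derivatives bounded on bounded sets. The first assertion follows from
$$
\mathsf V(F)=\int_S(\mathrm{id}-\gamma P_{\pi_F})^{-1}\Big[\int_A(r-\tau\ell_F)\,d\pi_F\Big]d\rho,
$$
because the resolvent has norm at most $(1-\gamma)^{-1}$.

At $t=0$, the first two derivatives of $\ell_{F+tG}(s_n,a_n)$ are $\xi_n$ and $-v_n$. The likelihood ratio of the trajectory up to $(s_n,a_n)$ therefore has derivatives $M_n$ and $\Delta_n$. The $n$th expected reward has derivatives
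$$
\mathbb E[\tilde r_nM_n-\tau\xi_n]\qquad\text{and}\qquad \mathbb E[\tilde r_n\Delta_n-2\tau M_n\xi_n+\tau v_n].
$$
Since $\mathbb E\xi_n=0$ and $\mathbb E[M_n\xi_n]=\mathbb Ev_n$, we obtain (3). Termwise differentiation is valid because these derivatives are $O((n+1)^2)$, locally uniformly in $F$. ∎

### A.2. Proof of Theorem 2.4

**Preliminaries.** We have $\nu'-\nu=\|\nu'-\nu\|(\nu_+-\nu_-)$ for some $\nu_\pm\in\mathcal P$. Hence
$$
|\langle g_\nu-g_{\nu'},\nu''-\nu'''\rangle|\le\Lambda\|\nu-\nu'\|\,\|\nu''-\nu'''\|,\qquad |\mathcal R(\nu',\nu)|\le\frac\Lambda2\|\nu'-\nu\|^2. \tag{12}
$$
Since $\lambda\ln(d\hat\nu/dp)-g_\nu$ is constant, for $\nu'$ of finite entropy we have
$$
J(\nu')-J(\nu)=\lambda\mathrm{KL}(\nu|\hat\nu)-\lambda\mathrm{KL}(\nu'|\hat\nu)+\mathcal R(\nu',\nu), \tag{13}
$$
$$
J(\nu')-J(\hat\nu)=\langle g_{\hat\nu}-g_\nu,\nu'-\hat\nu\rangle-\lambda\mathrm{KL}(\nu'|\hat\nu)+\mathcal R(\nu',\hat\nu). \tag{14}
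$$
Identity (13) requires $J(\nu)>-\infty$, while (14) holds for every $\nu\in\mathcal P$.

The map $\nu\mapsto\mathsf V(F_\nu)$ is bounded and weakly continuous, and $\mathrm{KL}(\cdot|p)$ has weakly compact sublevel sets. So a maximizer $\nu^*$ exists. Apply (13) with $\nu=\nu^*$ and $\nu'=\nu^*+t(\widehat{\nu^*}-\nu^*)$. Convexity of entropy gives
$$
0\ge t\lambda\mathrm{KL}(\nu^*|\widehat{\nu^*})-\Lambda t^2/2 .
$$
Letting $t\downarrow0$ shows $\nu^*=\widehat{\nu^*}$. Thus maximizers exist and are stationary, even without (H).

**The Łojasiewicz inequality.** By (14) and (H),
$$
J(\nu')-J(\hat\nu)\le\langle g_{\hat\nu}-g_\nu,\nu'-\hat\nu\rangle-\lambda(1-q)\mathrm{KL}(\nu'|\hat\nu). \tag{15}
$$
Taking $\nu=\nu^*$ proves the first inequality in (6), and with it the uniqueness of the maximizer.

Now let $x^2=\mathrm{KL}(\nu|\hat\nu)$ and $y^2=\mathrm{KL}(\nu^*|\hat\nu)$. By (15), (12) and Pinsker's inequality,
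$$
J(\nu^*)-J(\hat\nu)\le\lambda\big(2\bar qxy-(1-q)y^2\big)\le\frac{\lambda\bar q^2}{1-q}x^2 .
$$
By (13) and (12), $J(\hat\nu)-J(\nu)\le\lambda(1+\bar q)x^2$. Adding the two bounds and using (2) proves (6). The decay of the objective gap then follows from (5).

**Convergence in $W_2$.** We use the following consequence of Girsanov's theorem and the chain rule for entropy (Lehec, 2013). Suppose that $\Pi$ is invariant for the diffusion with Lipschitz drift $\Phi$ and noise $\sigma\,dW$. If $dY_t=(\Phi(Y_t)+u_t)dt+\sigma dW_t$ with $u$ adapted and square integrable, then
$$
\mathrm{KL}(\operatorname{Law}Y_t|\Pi)\le \mathrm{KL}(\operatorname{Law}Y_s|\Pi)+\frac1{2\sigma^2}\mathbb E\int_s^t|u_w|^2dw. \tag{16}
$$

Let $\theta_t$ and $\theta_t^*$ solve (4) with the same Brownian motion, starting from an optimal coupling of $\nu_0$ and $\nu^*$. Grönwall's lemma gives
$$
\mathbb E|\theta_t-\theta_t^*|^2\le CW_2^2(\nu_0,\nu^*),\qquad t\le1 .
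$$
Following the coupling idea of Wang (2018), put $Y_t=(1-t)\theta_t^*+t\theta_t$. Its drift is $\Phi_{\nu^*}(Y_t)+u_t$, where
$$
|u_t|\le C\big(|\theta_t-\theta_t^*|+W_2(\nu_t,\nu^*)\big).
$$
As $Y_0\sim\nu^*$ and $Y_1\sim\nu_1$, (16) yields $\mathrm{KL}(\nu_1|\nu^*)\le CW_2^2(\nu_0,\nu^*)$.

By (13) and (12), $J(\nu^*)-J(\nu_1)\le\lambda(1+\bar q)\mathrm{KL}(\nu_1|\nu^*)$. The decay of the gap from time $1$, together with (6) and (2), proves the $W_2$ bound for $t\ge1$. The Grönwall estimate covers $t\le1$. The bound rules out any other stationary solution. ∎

### A.3. Proof of Theorem 2.5

**Part 1.** Let $z=d\nu'/d\nu$, $\nu^t=(1-t)\nu+t\nu'$ and $h_t=(z-1)/(1-t+tz)$. Then $h_t\nu^t=\nu'-\nu$. Taylor's formula and (7) give
$$
\mathcal R(\nu',\nu)\le\frac{\sigma_c^2}{2}\int\!\!\int_0^1\frac{(1-t)(z-1)^2}{1-t+tz}\,dt\,d\nu=\frac{\sigma_c^2}{2}\int(z\ln z-z+1)\,d\nu .
$$
The right side is $\frac{\sigma_c^2}{2}\mathrm{KL}(\nu'|\nu)$, which proves (H).

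**Part 2.** Since $\sigma<\sigma_c$, there are $\nu$ and $h\in L^2(\nu)$ such that
$$
D^2\mathsf V(F_\nu)[G,G]>\lambda\operatorname{Var}_\nu h,\qquad G=\int(h-\langle h,\nu\rangle)f\,d\nu. \tag{17}
$$
By density, we may take $h$ bounded and Lipschitz. Both sides of (17) are then weakly continuous in $\nu$.

We may therefore assume that $\nu$ has density $(1-\delta)\varphi+\delta\varphi_0$, where $\delta\in(0,1)$, $\varphi\in C_c^\infty$ is a probability density, and $\varphi_0$ is the standard Gaussian density. Indeed, such measures are weakly dense. The function $-\ln\nu-|\theta|^2/2$ is smooth and constant outside a compact set, so
$$
U=-\ln\nu+g_\nu/\lambda+\text{const}
$$
defines an admissible prior. For this prior $\hat\nu=\nu$, so $\nu$ is stationary.

Center $h$. By (13),
$$
J((1+th)\nu)-J(\nu)=\frac{t^2}{2}\big(D^2\mathsf V(F_\nu)[G,G]-\lambda\operatorname{Var}_\nu h\big)+o(t^2),
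$$
which is positive for small $t\ne0$. Thus $\nu$ is not a maximizer. A stationary maximizer exists by Section A.2.

**Part 3.** Each $\hat\nu$ is $(\kappa-C_2/\lambda)$-strongly log-concave. Integrating the Lipschitz bound on $\nabla g$ along a segment, and then using (2), gives
$$
\mathcal R(\nu',\hat\nu)\le\frac L2W_1^2(\nu',\hat\nu)\le\frac{\lambda L}{\lambda\kappa-C_2}\mathrm{KL}(\nu'|\hat\nu).\qquad∎
$$

### A.4. Proof of Theorem 2.6

**Step 1: upper bounds.** Let $F\in\mathcal F$ and $\operatorname{osc}_aG\le w$. Then $v_n\le w^2/4$ and $\mathbb EM_n^2\le(n+1)w^2/4$.

Put $k_F(s)=\mathrm{KL}(\pi_F(\cdot|s)|\mu)$ and $\bar\ell=\ell_F-k_F$, and decompose
$$
r-\tau\ell_F=(r-\tau k_F)-\tau\bar\ell .
$$
The first term is a reward of oscillation at most $R$. By the definition of $\Theta$, its contribution to $\sum_n\gamma^n\mathbb E[\tilde r_n\Delta_n]$ is at most $Rw^2\Theta(\gamma)$.

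The variable $\bar\ell_n=\bar\ell(s_n,a_n)$ is centered given $(s_0,a_0,\dots,s_n)$, and $\operatorname{osc}_a\bar\ell\le b$. With $M_{-1}=0$, it follows that
$$
|\mathbb E[\bar\ell_n\Delta_n]|=\big|\mathbb E[\bar\ell_n(2M_{n-1}\xi_n+\xi_n^2)]\big|\le\frac{bw^2}{4}(\sqrt n+1).
$$
Jensen's inequality gives $\sum_n\gamma^n(\sqrt n+1)\le2(1-\gamma)^{-3/2}$. Dropping the term $-\tau v_n$ in (3), we obtain
$$
D^2\mathsf V(F)[G,G]\le w^2\Big(R\,\Theta(\gamma)+\frac{\tau b}{2(1-\gamma)^{3/2}}\Big).
$$
In (7), $G=\frac12\langle|h|,\nu\rangle(F_{\nu_+}-F_{\nu_-})$ for some $\nu_\pm\in\mathcal P$. We may thus take $w=B/2$, which proves (8).

For (10), note that $\operatorname{osc}(r-\tau\ell_F)\le R+2\tau b$. For $G,G'\in\mathcal F-\mathcal F$, the centered variable $M_n$ has $L^1$ norm at most $B\sqrt{n+1}/2$. The polarization of $\Delta_n$ is also centered, with $L^1$ norm at most $(n+1)B^2/2$. Inserting these bounds into (3) and its polarization gives (10).

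**Step 2: the upper bounds in (9).** Let $\tau=0$, $0\le r\le1$ and $\operatorname{osc}_aG\le1$. Then
$$
\mathbb E[\tilde r_n\Delta_n]\le\mathbb E(\Delta_n)_+\le\mathbb EM_n^2\le(n+1)/4,
$$
which proves the first bound.

For the limit, we use Lindeberg's method. Let $Z$ be standard normal, with density $\varphi_0$, and set
$$
c_0=\mathbb E(Z^2-1)_+=2\varphi_0(1)=\sqrt{2/(\pi e)}.
$$
For $\delta>0$ and $y\in[0,1]$, define
$$
u(x,y)=\mathbb E\big((x+\sqrt{1+\delta-y}\,Z)^2-1\big)_+ .
$$
Jensen's inequality gives $u(x,y)\ge(x^2-y)_+$. Also $u(0,0)\le c_0+\delta$ and $\partial_yu+\frac12\partial_x^2u=0$. Since $(x^2-1)_+=x^2-1+(1-x^2)_+$, the derivatives $\partial_x^3u$ and $\partial_x^4u$ are bounded by a constant $C_\delta$.

Rescale $\xi_0,\dots,\xi_n$ by $2/\sqrt{n+1}$. Their conditional variances are known before the corresponding action is drawn, and they sum to at most $1$. Evaluate $u$ at the rescaled martingale and its accumulated variance. By Taylor expansion and the heat equation, each step changes the expectation by at most $C_\delta(n+1)^{-3/2}$. Therefore
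$$
\mathbb E(\Delta_n)_+\le\frac{n+1}{4}\big(c_0+\delta+C_\delta(n+1)^{-1/2}\big),
$$
uniformly over models. Summing against $\gamma^n$ and then letting $\delta\downarrow0$ gives
$$
\limsup_{\gamma\uparrow1}(1-\gamma)^2\Theta(\gamma)\le c_0/4=1/\sqrt{8\pi e}.
$$

**Step 3: an asymptotically extremal MDP.** Let $A=\{-1,1\}$ with $\mu$ uniform, and let $H=\lceil(1-\gamma)^{-2}\rceil$. The states are the integer pairs $(n,y)$ with $|y|\le n\le H$, together with an absorbing state of reward zero.

The process starts at $(0,0)$. Action $a$ earns $R_0\mathbf 1\{(y+a)^2>n+1\}$. It leads to $(n+1,y+a)$ if $n<H$, and to the absorbing state if $n=H$.

Take $F_0=0$ and $G(s,a)=B_0a/2$. Writing $\Sigma_n$ for simple random walk, (3) becomes
$$
D^2\mathsf V(0)[G,G]=\frac{R_0B_0^2}{4}\sum_{n=0}^H\gamma^n\,\mathbb E(\Sigma_{n+1}^2-n-1)_+-\frac{\tau B_0^2}{4(1-\gamma)} .
$$
The central limit theorem and the bound $\mathbb E\Sigma_n^4\le3n^2$ give $\mathbb E(\Sigma_n^2-n)_+/n\to c_0$. Hence, as $\gamma\uparrow1$,
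$$
D^2\mathsf V(0)[G,G]=(1+o(1))\frac{R_0B_0^2}{\sqrt{8\pi e}\,(1-\gamma)^2}. \tag{18}
$$
Taking $\tau=0$ and $R_0=B_0=1$ completes the proof of (9).

**Step 4: several stationary solutions for a given prior.** Suppose that an MDP and $F_0,G\in\mathbb B$ satisfy $j''(0)>2\sigma^2=4\lambda$, where $j(x)=\mathsf V(F_0+xG)$. Take
$$
f(\theta)=F_0+\phi(\theta)G,\qquad \phi(\theta)=\tfrac12\tanh(l(\theta_1-c)).
$$
For these features, $B=\operatorname{osc}_aG$. Put $\nu^y\propto e^{y\phi}p$, $x(y)=\langle\phi,\nu^y\rangle$ and $y_0=j'(0)/\lambda$.

As $c\to\pm\infty$, we have $x(y_0)\to\mp\frac12$. For each $l>0$ we can therefore choose $c$ so that $x(y_0)=0$. Since $\nu^{y_0}\le e^{|y_0|}p$ and $p$ has a density, $\langle\phi^2,\nu^{y_0}\rangle\to\frac14$ as $l\to\infty$, uniformly in $c$. Fix $l$ so large that
$$
j''(0)x'(y_0)=j''(0)\operatorname{Var}_{\nu^{y_0}}\phi>\lambda .
$$

Let $\psi(y)=j'(x(y))-\lambda y$. Each zero of $\psi$ gives a fixed point $\nu^y=\widehat{\nu^y}$. We have $\psi(y_0)=0$, $\psi'(y_0)>0$, and $\psi(y)\to\mp\infty$ as $y\to\pm\infty$. So $\psi$ has at least three zeros. Finally, $\frac d{dy}J(\nu^y)=x'(y)\psi(y)$, so $\nu^{y_0}$ is not a maximizer.

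In case 1, the definition of $\Theta$ supplies the required MDP, $F_0$ and $G$, after scaling by $R_0$ and $B_0$. In case 2 they are supplied by (18). In that example $\mathrm{KL}(\pi_\nu(\cdot|s)|\mu)$ does not depend on $s$, so $R\le R_0$ for every $\tau$, and $b=B_0/2$. ∎

### A.5. Estimates for the Finite-Width Gibbs Measure

Assume (H), write $F^*=F_{\nu^*}$, and define
$$
\Pi(dx)\propto\exp\big(N\mathsf V(F_x)/\lambda\big)\,p^{\otimes N}(dx).
$$
For $X\sim m$, let $m_i$ and $\Pi_i$ be the conditional laws of coordinate $i$ under $m$ and $\Pi$, evaluated at the other coordinates of $X$. Set
$$
\mathcal D(m)=\frac1N\sum_i\mathbb E\,\mathrm{KL}(m_i|\Pi_i),\qquad \epsilon(m)=\mathcal D(m)+\frac1N .
$$
A *test functional* is a $C^2$ map $\Psi:\mathbb B\to\mathbb R$ whose first two derivatives are bounded on $\mathcal F$. The constants below depend on $\Psi$ only through these bounds.

**Lemma A.1.** *For every law $m$ and every test functional $\Psi$,*
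$$
\mathrm{KL}(m|\Pi)\le C\big(I(m|\Pi)+1\big),\qquad \mathbb E_m|\Psi(F_X)-\Psi(F^*)|^2\le\frac CN\big(\mathrm{KL}(m|\Pi)+1\big). \tag{19}
$$

*Proof.* We begin with two observations. First, Taylor expansion of $\mathsf V$ gives
$$
\big|\ln(d\Pi_i/d\hat\nu_X)\big|\le C/N. \tag{20}
$$
Second, if $F\mapsto w_F\in C_b(\mathbb R^d)$ is Lipschitz on $\mathcal F$, then
$$
\mathbb E\langle w_{F_X},\nu_X\rangle=\frac1N\sum_i\mathbb E\langle w_{F_X},m_i\rangle+O(1/N). \tag{21}
$$
To see this, replace $X^i$ by $0$ inside $F_X$ in the $i$th term. This changes $w$ uniformly by $O(1/N)$. Then condition on the other coordinates, and undo the replacement.

*Step 1: comparison with the proximal Gibbs measure.* For $F=F_\nu$, put $\hat F=F_{\hat\nu}$. This is a well-defined Lipschitz function of $F$. Define
$$
Q_F=\Psi(F)-\Psi(\hat F),\qquad w_F(\theta)=\int_0^1D\Psi\big(\hat F+t(F-\hat F)\big)[f(\theta)]\,dt .
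$$
Both are bounded and Lipschitz in $F$, and $Q_{F_X}=\langle w_{F_X},\nu_X-\hat\nu_X\rangle$. Apply (21) to $Q_Fw_F$, and use (20) and Pinsker's inequality:
$$
\mathbb EQ_{F_X}^2\le\frac CN\sum_i\mathbb E\Big[|Q_{F_X}|\sqrt{\mathrm{KL}(m_i|\Pi_i)}\Big]+\frac CN .
$$
Young's inequality yields
$$
\mathbb E|\Psi(F_X)-\Psi(\hat F_X)|^2\le C\epsilon(m). \tag{22}
$$

*Step 2: comparison with the maximizer.* Let $\delta_X$ be the $L^2(p)$ distance between the $p$-densities of $\hat\nu_X$ and $\nu^*$. These densities are uniformly bounded above and away from zero. Comparison with the Hellinger distance gives $\delta_X^2\le C\,\mathrm{KL}(\nu^*|\hat\nu_X)$.

Apply (15) with $\nu=\nu_X$ and $\nu'=\nu^*$. Its left side is nonnegative, so
$$
\delta_X^2\le C\|g_{\hat F_X}-g_{F_X}\|_{L^2(p)}\,\delta_X .
$$
The maps $F\mapsto g_F(\theta)$ are test functionals, uniformly in $\theta$. Integrating (22) against $p$ thus gives $\mathbb E\delta_X^2\le C\epsilon(m)$. Since $\|\hat F_X-F^*\|_\infty\le C\delta_X$, we conclude that
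$$
\mathbb E_m|\Psi(F_X)-\Psi(F^*)|^2\le C\epsilon(m). \tag{23}
$$

*Step 3: the defective log-Sobolev inequality.* Use DV with the function $\ln(d\Pi_i/d\nu^*)$, and then (20):
$$
\mathrm{KL}(m_i|\nu^*)\le2\mathrm{KL}(m_i|\Pi_i)+\ln\int\frac{d\Pi_i}{d\nu^*}\,d\Pi_i\le2\mathrm{KL}(m_i|\Pi_i)+C(\delta_X^2+N^{-2}).
$$
The chain rule and convexity of entropy give
$$
\mathrm{KL}(m|\nu^{*\otimes N})\le\sum_i\mathbb E\,\mathrm{KL}(m_i|\nu^*)\le CN\epsilon(m). \tag{24}
$$

Next, $\mathcal R(\nu_X,\nu^*)=\langle u_{F_X},\nu_X-\nu^*\rangle$, where
$$
u_F=\int_0^1\big(g_{F^*+t(F-F^*)}-g_{F^*}\big)\,dt .
$$
The maps $F\mapsto u_F(\theta)$ are test functionals, uniformly in $\theta$, and they vanish at $F^*$. Since $u_F$ is uniformly bounded, DV gives
$$
|\langle u_F,m_i-\nu^*\rangle|\le \mathrm{KL}(m_i|\nu^*)+C\langle u_F^2,\nu^*\rangle .
$$
Combining this with (21), (23) and (24), we obtain
$$
|\mathbb E_m\mathcal R(\nu_X,\nu^*)|\le C\epsilon(m). \tag{25}
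$$

Because $\nu^*=\widehat{\nu^*}$, we can write $\Pi=Z_N^{-1}\exp(N\mathcal R(\nu_x,\nu^*)/\lambda)\,\nu^{*\otimes N}$. Therefore
$$
\mathrm{KL}(m|\Pi)=\mathrm{KL}(m|\nu^{*\otimes N})-\frac N\lambda\mathbb E_m\mathcal R(\nu_X,\nu^*)+\ln Z_N .
$$
Taking $m=\Pi$, for which $\epsilon(m)=1/N$, shows that $\ln Z_N\le C$. For general $m$, (24) and (25) now give $\mathrm{KL}(m|\Pi)\le C(N\mathcal D(m)+1)$.

The oscillation of $N\mathsf V(F_x)$ in one coordinate is at most $\Gamma$. Each $\Pi_i$ therefore satisfies (2), and $N\mathcal D(m)\le I(m|\Pi)/(2\alpha)$. This proves the first inequality in (19).

*Step 4: concentration.* Put $Q=\Psi(F_X)-\Psi(F^*)$. For $c\in(0,1]$, let $m^c\propto e^{cNQ^2}\Pi$. The oscillation of $cNQ^2$ in one coordinate is at most $Cc(|Q|+1/N)$. A tilt of oscillation $w$ has relative entropy at most $w^2/8$, so
$$
\mathcal D(m^c)\le Cc^2\big(\mathbb E_{m^c}Q^2+N^{-2}\big).
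$$
For a sufficiently small $c$, independent of $N$, (23) implies $\mathbb E_{m^c}Q^2\le C/N$. Hence
$$
\ln\mathbb E_\Pi e^{cNQ^2}=cN\,\mathbb E_{m^c}Q^2-\mathrm{KL}(m^c|\Pi)\le C .
$$
The second inequality in (19) follows from DV. ∎

### A.6. Proof of Theorem 2.7

Let $\boldsymbol\Phi(x)=(\Phi_{\nu_x}(x^i))_{i\le N}=\lambda\nabla\ln\Pi(x)$. Since $\|F_x-F_y\|_\infty\le CN^{-1/2}|x-y|$, its Lipschitz constant is independent of $N$.

By (3), the estimator is conditionally unbiased, and $|\widehat{\nabla g}_k|\le C(T+1)$. Thus (11) reads
$$
\boldsymbol\theta_{k+1}=\boldsymbol\theta_k+\eta\big(\boldsymbol\Phi(\boldsymbol\theta_k)+\omega_k\big)+\sigma\big(W_{(k+1)\eta}-W_{k\eta}\big),
$$
where the $\omega_k$ are martingale differences with $\mathbb E|\omega_k|^2\le CN$.

The map $\theta\mapsto\theta-\eta\lambda\nabla U_0(\theta)$ is $(1-\eta\lambda\kappa)$-Lipschitz. It follows that
$$
\mathbb E|\theta_{k+1}^i|^2\le(1-\eta\lambda\kappa)\mathbb E|\theta_k^i|^2+C\eta .
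$$
Consequently, $\sup_k\mathbb E|\boldsymbol\Phi(\boldsymbol\theta_k)|^2\le CN$.

The noise $\omega_k$ is shared among the neurons and is not small. We average it over time by setting
$$
e_0=0,\qquad e_{k+1}=(1-\eta)e_k+\eta\omega_k .
$$
Orthogonality gives $\mathbb E|e_{k+1}|^2\le(1-\eta)^2\mathbb E|e_k|^2+CN\eta^2$, and hence $\mathbb E|e_k|^2\le CN\eta$.

Put $Y_{k\eta}=\boldsymbol\theta_k-e_k$ and $H_k=\boldsymbol\Phi(\boldsymbol\theta_k)+e_k$. These points are interpolated by
$$
Y_t=Y_{k\eta}+(t-k\eta)H_k+\sigma(W_t-W_{k\eta}),\qquad k\eta\le t\le(k+1)\eta .
$$
The Brownian increment is independent of $(Y_{k\eta},H_k)$. The preceding moment bounds give
$$
\mathbb E|H_k-\boldsymbol\Phi(Y_t)|^2\le CN\eta .
$$

Let $m_t=\operatorname{Law}(Y_t)$. Between grid times, $m_t$ solves the Fokker–Planck equation with drift $\mathbb E[H_k|Y_t]$. The standard entropy estimate for such an interpolation (Vempala & Wibisono, 2019; Balasubramanian et al., 2022) is
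$$
\frac d{dt}\mathrm{KL}(m_t|\Pi)\le-\frac{3\lambda}{4}I(m_t|\Pi)+\frac1\lambda\mathbb E|H_k-\boldsymbol\Phi(Y_t)|^2 .
$$
By (16), the entropy has no upward jumps at grid times. Initially,
$$
\mathrm{KL}(m_0|\Pi)\le N\Big(\mathrm{KL}(\nu_0|p)+\lambda^{-1}\operatorname{osc}_{\mathcal F}\mathsf V\Big).
$$
The first inequality in (19) and Grönwall's lemma therefore give
$$
\mathrm{KL}(m_t|\Pi)\le CN\big(e^{-ct}+\eta+1/N\big).
$$

We also have $\mathbb E\|F_{\boldsymbol\theta_k}-F_{Y_{k\eta}}\|_\infty^2\le C\,\mathbb E|e_k|^2/N\le C\eta$. By the second inequality in (19), every test functional satisfies
$$
\mathbb E|\Psi(F_{\boldsymbol\theta_k})-\Psi(F^*)|^2\le C\big(e^{-ck\eta}+\eta+1/N\big).
$$
Taking $\Psi=\mathsf V$ proves the value estimate. For the policy estimate, take $\Psi(F)=F(s,a)$, whose derivative bounds are uniform in $(s,a)$. It remains to use boundedness of the logits:
$$
\mathrm{KL}\big(\pi_F(\cdot|s)|\pi_{F^*}(\cdot|s)\big)=\int_0^1t\operatorname{Var}_{\pi_{F^*+t(F-F^*)}(\cdot|s)}(F-F^*)\,dt\le C\int_A|F-F^*|^2(s,a)\,\mu(da).\qquad∎
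$$
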